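# Truth Serums That Pay in Recommendations

Claude

*Autonomous unpublished manuscript*

Money cannot strictly reward honest ratings when tastes are unrestricted, because an agent who relabels her scale looks like an honest agent with other tastes. We show that a recommendation can. We assume that an agent prefers objects she would grade higher, that she learns only her own grade of each object, and that the principal can draw independent objects from classes ("shelves") formed, for example, by other agents' reports. For a $K$-point scale we give a detail-free mechanism without money that asks for $2K-3$ evaluations, awards one new object, and is truthful for all tastes. If the matrix of grade probabilities by shelf has rank $K$, every other fixed grade-by-grade reporting rule is strictly worse, including every relabeling. Under the same condition, a random stopping time makes honesty the unique optimum among all strategies. For mechanisms that are truthful for all tastes and all increasing utilities, neither the rank condition nor the worst-case workload $2K-3$ can be improved, even with money. Such mechanisms can make nearly optimal recommendations for all tastes when $K=2$, and cannot when $K\ge3$.

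## 1. INTRODUCTION

Ratings of movies and restaurants cannot be verified, and the people who supply them have different tastes. [Kamble et al. 2015] sought simple mechanisms for collecting such ratings when objects are plentiful and each agent evaluates only a few. They succeeded for homogeneous populations, and for binary ratings when all agents order the types of objects in the same way. They also identified the obstacle to going further. An action lover who enjoyed a movie can hold exactly the same beliefs as a drama lover who disliked it. No payment rule can make one strictly prefer to say "good" and the other strictly prefer to say "bad".

Later mechanisms work within this obstacle. The determinant mechanism of [Kong 2020] allows arbitrary tastes, but it pays an agent who turns her scale upside down exactly as much as an honest one.

The two moviegoers do differ in one respect that a platform can use: they want to see different movies next. In this paper the reward is an object, chosen on the basis of the agent's reports. The difficulty is that the agent may now distort her ratings to steer the choice. She may exaggerate, merge grades, or let one report depend on her other grades. The principal knows neither her tastes nor how much she values each step of the scale.

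We prove the following, in the model of Section 2. "Full rank" means that the matrix of the agent's grade probabilities, given the principal's classification of objects, has rank $K$.

— **A mechanism for arbitrary tastes.** A rule based on the parity of permutations is truthful with $2K-3$ evaluations and no money. At full rank, it strictly penalizes every relabeling and every other fixed garbling of the scale (Theorem 4.1). It can be run on a finite crowd with assignments fixed in advance (Corollary 4.2).

— **A unique optimum.** If reports are made one at a time and the stopping time is hidden, then at full rank honesty is strictly better than every strategy that ever misreports. The expected workload is $2K-3+\epsilon$ (Theorem 4.3).

— **Matching limits.** Consider any mechanism that is truthful for all tastes and all increasing utilities, with or without money. It cannot penalize relabeling below full rank, or if it always uses fewer than $2K-3$ evaluations. When the classification is weakly informative and no grade is rare, the incentive it provides through recommendations is at most a constant times a determinant. Our mechanism reaches that order as its workload grows (Theorem 5.2).

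— **Two grades against three.** With two grades, exact truthfulness is compatible with nearly optimal recommendations for all tastes. With three or more it is not, at any workload (Section 5.1).

Section 2 gives the model and Section 3 discusses earlier work. Section 4 presents the parity mechanisms, Section 5 proves the limits and treats the binary scale, and Section 6 concludes.

## 2. MODEL

We start from the generating model of [Kamble et al. 2015]. Objects have independent hidden types, drawn from a common distribution on a finite set. Agent $j$ gives an object of type $h$ the grade $s\in\mathcal S=\{1,\dots,K\}$ with probability $p_j(s|h)$, where $K\ge2$. Grades are independent given the types, and her grade is all that an agent learns about an object. The *filters* $p_j$ are arbitrary and unknown to the principal.

Fix one agent. After collecting her reports, the principal gives her one object that she has not evaluated, called the *prize*.

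**Assumption 1:** If the agent would grade the prize $s$, her utility is $w(s)$, where $w(1)<\dots<w(K)$. The principal does not know $w$. Any monetary payment is added to this utility.

This is our substantive addition to the original model. The next assumption describes what the principal knows about objects.

**Assumption 2:** The principal can draw new objects from $n$ *shelves*. Given their shelves, the agent's grades of different objects are independent, and an object from shelf $z$ has grade $s$ with probability $p(s|z)$. The agent is not told which shelf an object came from.

The $n\times K$ stochastic matrix $p$ is the agent's *taste matrix*. It is unrestricted and unknown to the principal. Assumption 2 holds in the generating model, with an unlimited supply of objects, whenever the pairs (type, shelf) are i.i.d. and the agent's grade depends on the shelf only through the type. The shelf could be a hidden attribute recorded by the platform. It could also be the report of a peer who applies any fixed rule to each of her own grades. The peer need not be honest or share the agent's tastes, since her behavior only changes $p$.

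*Example* 2.1. **Opposite tastes:** There are two shelves and two grades. One agent likes a movie from the first shelf with probability 0.9, and one from the second with probability 0.1. For another agent these numbers are reversed. Show each a movie from a random shelf. If she says she liked it, award another from that shelf, and otherwise award one from the other shelf. Each agent likes her prize with probability 0.82 if she is honest, and 0.18 if she inverts her answer.

A *strategy* is any randomized rule for choosing reports from the grades seen and the reports made so far. Unless stated otherwise, the agent sees all her grades before reporting. A strategy is *stationary* (often called consistent) if it applies one $K\times K$ stochastic matrix $T$ independently to every grade. The reports then have the law of honest reports under the taste matrix $pT$. A *relabeling* is a stationary strategy whose $T$ is a permutation matrix.

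*Definition* 2.2. A mechanism is *truthful* if, for every $p$ and every increasing $w$, no strategy has higher expected utility than honest reporting. It is *strict at $p$* against a class of strategies if, for every increasing $w$, each strategy in the class that misreports with positive probability has strictly lower expected utility.

The definition covers strategies that deviate at a single vector of grades. It therefore includes the conditional incentive constraints of [Kamble et al. 2015]. Since it holds for every $p$, the agent need not know her own tastes.

We write $\operatorname{osc}(w)=\max_s w(s)-\min_s w(s)$, and $\|\cdot\|$ for the Euclidean or operator norm.

## 3. RELATED WORK

Elicitation without verification goes back to [Miller et al. 2005] and [Prelec 2004]. The mechanisms of [Dasgupta and Ghosh 2013], [Kamble et al. 2015] and [Shnayder et al. 2016] use several objects, and obtain strict incentives from restrictions on, or knowledge of, the correlation between agents. For unrestricted heterogeneous agents, strict truthfulness with money is impossible [Radanovic and Faltings 2015; Kamble et al. 2015]. [Zheng et al. 2021] study in general what the designer must know.

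The closest work is the determinant mutual information (DMI) mechanism of [Kong 2020]. It multiplies two independent estimates of a determinant, using $2K$ shared tasks, and we borrow that device. [Frongillo 2026] shows, by comparing signs of permutations, that honesty in DMI is a best response among all joint deviations when peers are stationary. Our proof of weak truthfulness makes a comparison of the same kind. In DMI, all $K!$ relabelings are optimal. The new step here is to leave two objects of one determinant unevaluated and let them compete to be the prize. The agent's own preferences then complete the determinant and break the tie.

[Kong 2026] proves that $2K$ tasks are necessary for nontrivial monetary rewards in the two-agent model, and that such rewards vanish at singular distributions. [Aznag et al. 2026] treat the binary case. Our workload bound uses their observation that a nonnegative polynomial has multiple zeros on the singular set. Our reward is not a function of the report distribution alone, so vanishing on that set needs a different argument. Our basic mechanism also involves $2K$ objects, of which the agent evaluates $2K-3$.

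Rewarding a respondent with goods chosen from her answers is an established idea. It is used in incentive-aligned conjoint analysis [Ding 2007] and incentivized resume rating [Kessler et al. 2019]. Choice-matching [Cvitanić et al. 2019] ties an answer to an auxiliary task, which can be a consumption choice. [Haupt et al. 2023] and [Cen et al. 2024] study users who act strategically to steer a recommender. We know of no earlier rule of this kind that asks only for ratings on a $K$-point scale, is exactly truthful for all filters and increasing utilities, and penalizes relabeling. Our efficient binary mechanism rests on the selection argument of [Bahadur and Goodman 1952].

## 4. ARBITRARY TASTES

In this section $n\ge K$. The idea is as follows. Take one object from each of $K$ shelves. If their grades are distinct, they define a bijection from shelves to grades, which is either even or odd. A first line of objects, all but one of them evaluated, suggests which parity is more likely. In a second line, two objects are left unevaluated. Exactly one way of giving them the two unused grades has the suggested parity. The agent receives the object to which this completion gives the higher grade.

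For $x\in\mathcal S^K$, let $\operatorname{sgn}(x)$ be its sign as a permutation, or $0$ if it has a repeated entry. For $x\in\mathcal S^{K-1}$ with distinct entries and missing grade $u$, put $\alpha(x)=\operatorname{sgn}(x,u)$. For $x\in\mathcal S^{K-2}$ with distinct entries and missing grades $a<b$, put

$$\beta(x)=\operatorname{sgn}(x,a,b),\qquad g(x)=w(b)-w(a).$$

All three functions are zero on sequences with a repeated entry. The mechanism has an odd parameter $R$, and the basic version is $R=1$.

**Mechanism 1 (Parity rule):**

- Choose $K$ shelves uniformly at random and number them $1,\dots,K$.
- For each $\ell=0,\dots,R$, draw an independent uniform permutation $\zeta_\ell$. Form a line of $K$ new objects, the $i$th from shelf $\zeta_\ell(i)$.
- The agent evaluates the first $K-2$ objects of line $0$ and the first $K-1$ objects of every other line. Let $r^\ell$ be her reports on line $\ell$.
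- Each line $\ell\ge1$ casts the vote $\operatorname{sgn}(\zeta_\ell)\alpha(r^\ell)$. A zero vote is replaced by a fair random sign. Let $v\in\{-1,1\}$ be the majority.
- Put $\xi=v\operatorname{sgn}(\zeta_0)\beta(r^0)$. The prize is object $K$ of line $0$ with probability $(1+\xi)/2$, and otherwise object $K-1$ of that line.

Let $d$ be the determinant of the $K$ chosen rows of $p$. Let $\operatorname{Maj}(\mu_1,\dots,\mu_R)$ be the expected majority of independent signs with means $\mu_\ell$. This function is odd and is nondecreasing in each argument. Put

$$\phi_R(x)=\operatorname{Maj}(x,\dots,x),\qquad \Delta=\frac1{K(K-1)}\sum_{a<b}\big(w(b)-w(a)\big).$$

The function $\phi_R$ is strictly increasing on $[-1,1]$. Moreover $\phi_1(x)=x$, and $\phi_R(x)\to1$ as $R\to\infty$ for $x>0$.

THEOREM 4.1. *Under Assumptions 1 and 2, Mechanism 1 is truthful and uses $R(K-1)+K-2$ evaluations, which is $2K-3$ for $R=1$. If $p$ has rank $K$, it is strict at $p$ against stationary strategies. An honest agent's expected utility exceeds that of an object from a uniformly random shelf by $\mathbb E\big[|d|\,\phi_R(|d|)\big]\Delta$.*

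PROOF. Condition on the choice of shelves. It suffices to prove truthfulness for every choice and strictness when $d\ne0$, because a matrix of rank $K$ has a nonzero $K\times K$ minor.

Let $Y_1,\dots,Y_K$ be the grades of all the objects in one line, evaluated or not, and let $\zeta$ be its permutation. By the Leibniz formula,

$$\mathbb E\big[\operatorname{sgn}(\zeta)\mathbf 1_{\{(Y_1,\dots,Y_K)=x\}}\big]=\frac1{K!}\sum_\zeta\operatorname{sgn}(\zeta)\prod_ip(x_i|\zeta(i))=\frac d{K!}\operatorname{sgn}(x).\tag{1}$$

Summing over the last grade, and then over the last two with weights, gives

$$\mathbb E\big[\operatorname{sgn}(\zeta)\mathbf 1_{\{(Y_1,\dots,Y_{K-1})=x\}}\big]=\frac d{K!}\alpha(x),\tag{2}$$

$$\mathbb E\Big[\operatorname{sgn}(\zeta)\frac{w(Y_K)-w(Y_{K-1})}2\mathbf 1_{\{(Y_1,\dots,Y_{K-2})=x\}}\Big]=\frac d{K!}\beta(x)g(x).\tag{3}$$

In (3), only the completions $(a,b)$ and $(b,a)$ contribute, and they contribute equally.

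*Truthfulness.* Averaged over the final lottery, the agent's utility is

$$\frac{w(Y_K)+w(Y_{K-1})}2+\xi\,\frac{w(Y_K)-w(Y_{K-1})}2,\tag{4}$$

where the grades are those of line $0$. Let $y=(y^0,\dots,y^R)$ be a possible vector of observed grades, and let $P_\ell>0$ be the probability of observing $y^\ell$ in line $\ell$. Let $U(r,y)$ be the probability of $y$ times the conditional expected utility of reporting $r$. Given $y$, the lines are independent. By (2), vote $\ell$ has conditional mean

$$\mu_\ell=\alpha(r^\ell)\alpha(y^\ell)\frac d{K!\,P_\ell}.$$

By (3) and (4),

$$U(r,y)=U_0(y)+\frac{P_1\cdots P_R\,g(y^0)}{K!}\cdot d\operatorname{Maj}(\mu)\,\beta(r^0)\beta(y^0),\tag{5}$$

where $U_0$ does not depend on $r$. Put $\mu^*_\ell=\alpha(y^\ell)^2|d|/(K!P_\ell)$. Since $|\mu_\ell|\le\mu_\ell^*\le 1$, oddness and monotonicity give

$$d\operatorname{Maj}(\mu)\,\beta(r^0)\beta(y^0)\le|d|\operatorname{Maj}(\mu^*)\,\beta(y^0)^2.$$

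Equality holds at $r=y$. Thus honesty is optimal at every $y$.

*The gain.* Under a stationary strategy $T$, the lines remain independent. There are $K!$ sequences with $\alpha\ne0$. Applying (2) to $pT$ therefore shows that each vote has mean $d\det T$. By (3), the second term of (4) has expectation

$$\phi_R(d\det T)\,d\,\Delta_T,\qquad\text{where }\ \Delta_T=\frac1{K!}\sum_x\mathbb E[\beta(r^0)\mid y^0=x]\,\beta(x)g(x).\tag{6}$$

Each pair $a<b$ is missing from $(K-2)!$ sequences $x$ with distinct entries. Hence $\Delta_I=\Delta$ and $|\Delta_T|\le\Delta$. The first term of (4) has the mean utility of a uniformly random shelf, so $T=I$ gives the stated gain.

*Strictness.* Let $d\ne0$. A probability vector has norm less than $1$ unless it is a coordinate vector. By Hadamard's inequality, $|\det T|<1$ unless $T$ is a permutation matrix. For a non-permutation $T$, expression (6) is therefore strictly less than $\phi_R(|d|)|d|\Delta$.

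Suppose instead that $T$ relabels by $\sigma$. From the definitions,

$$\alpha(\sigma x)=\operatorname{sgn}(\sigma)\alpha(x),\qquad\beta(\sigma x)=\operatorname{sgn}(\sigma)\beta(x)\operatorname{sign}\big(\sigma(b)-\sigma(a)\big).\tag{7}$$

The two factors $\operatorname{sgn}(\sigma)$ in (6) cancel, which leaves

$$\frac{|d|\,\phi_R(|d|)}{K(K-1)}\sum_{a<b}\operatorname{sign}\big(\sigma(b)-\sigma(a)\big)\big(w(b)-w(a)\big).$$

Each pair of grades that $\sigma$ inverts causes a strict loss. □

The guarantee survives approximately when the shelves are arbitrary finite sets, formed beforehand from reports that may be collusive. Suppose each shelf has at least $N_0\ge R+1$ objects, and condition on their types. Sampling with replacement and with independent grades satisfies Assumption 2. Sampling without replacement differs from it by at most $K\binom{R+1}2/N_0$ in total variation. So no strategy gains more than $KR(R+1)\operatorname{osc}(w)/N_0$ in expectation.

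### 4.1. A finite crowd with fixed assignments

The principal does not have to select the objects. Take a list of $2K$ objects whose shelves are i.i.d. with some law $\pi$ on $K$ shelves. Use the first $K$ as line $1$ and the rest as line $0$. If both lines contain every shelf, apply Mechanism 1 with $R=1$. Otherwise put $\xi=0$. We call this the *list rule*.

Both lines are complete with probability $(K!\prod_z\pi_z)^2$, and their orders are then independent and uniform. Let $D=d\prod_z\pi_z$, which is the determinant of the joint distribution of shelf and grade. Write $\gamma(y)=\alpha(y^1)\beta(y^0)$. Then (5) becomes

$$U(r,y)=U_0(y)+D^2\,\gamma(r)\gamma(y)\,g(y^0),\tag{8}$$

with a new $U_0$ that again does not depend on $r$.

Now place $M\ge K+1$ agents and $2M$ objects on a circle. Agent $j$ evaluates objects $2j+1,\dots,2j+2K$. Her list consists of the $2K$ objects evaluated by agent $j+1$, whose reports serve as shelves. The last two objects on this list are new to agent $j$. Let $J_j$ be the joint distribution matrix of the true grades of agents $j+1$ and $j$ for one object.

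COROLLARY 4.2. *In this game, with arbitrary filters and under Assumption 1, honesty is a best response among all strategies to any stationary strategies of the others. Suppose in addition that every $J_j$ is nonsingular, and restrict all agents to stationary strategies. Then honesty weakly dominates every other strategy. In any equilibrium other than the honest one, every agent's strategy is singular and every agent is strictly worse off than in the honest one.*

PROOF. If agent $j+1$ is stationary, the shelves on $j$'s list are i.i.d. Agent $j$ sees three grades that the list rule does not use. Two belong to objects outside her list and are independent of it. The third is the last grade $u$ in line $1$. By (1), conditioning on it replaces $\alpha(y^1)$ in (8) by $\operatorname{sgn}(y^1,u)$, which is either $\alpha(y^1)$ or zero. So honesty remains optimal.

By (6), at a stationary profile agent $j$ receives a constant plus

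$$(K!)^2(\det J_j)^2(\det T_{j+1})^2\cdot\det(T_j)\,\Delta_{T_j}.$$

The proof of Theorem 4.1 shows that $\det(T)\Delta_T<\Delta$ for $T\ne I$, which gives weak dominance. If some $T_{j+1}$ is nonsingular in an equilibrium, then $T_j=I$. Going around the circle, every agent is then honest. If all the $T_j$ are singular, every displayed gain is zero, whereas the honest gains are positive. □

In particular, under these conditions there are no permutation equilibria, and an equilibrium in which one agent is honest has every agent honest.

### 4.2. Honesty as the unique optimum

By (8), an agent whose grades have $\gamma(y)=0$ is indifferent between all reports. We can remove these ties by making sure that any report may turn out to matter.

**Mechanism 2 (Parity rule with a hidden stopping time):**

- Choose $K$ shelves uniformly at random. Secretly draw a geometric variable $G\in\{0,1,\dots\}$ with mean $\epsilon>0$.
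- Show the agent $2K-3+G$ objects, from independent uniform shelves among those chosen. Each report is due before the next object is shown.
- Choose an ordered tuple of $2K-3$ distinct evaluated objects uniformly at random, and put them in the evaluated positions of a list. Fill the other three positions with new objects drawn in the same way, and apply the list rule.

THEOREM 4.3. *Under Assumptions 1 and 2, Mechanism 2 is truthful and uses $2K-3+\epsilon$ evaluations in expectation. If $p$ has rank $K$, it is strict at $p$ against all strategies, including history-dependent ones.*

PROOF. Condition on the chosen shelves, on $G$, on all observed grades $y$, and on the reports $r$. Given $y$, the reports carry no further information about the shelves of the objects. Objects outside the chosen tuple $\iota$ are independent of those inside it. By (8), the loss from reporting $r$ instead of $y$ is a sum over tuples of nonnegative multiples of

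$$\gamma(y_\iota)\big(\gamma(y_\iota)-\gamma(r_\iota)\big)\ge0.$$

This proves truthfulness. The multiple is positive whenever $d\ne0$ and $\gamma(y_\iota)\ne0$.

We claim that if $d\ne0$ and every grade occurs at least twice in $y$, then zero loss forces $r=y$. Zero loss means that $\gamma(r_\iota)=\gamma(y_\iota)$ whenever $\gamma(y_\iota)\ne0$. For $K=2$, a tuple is a single object and $\gamma$ determines its grade, so the claim holds.

Let $K\ge3$. Any two objects with different grades lie together in line $1$ of some tuple with $\gamma(y_\iota)\ne0$. They must therefore receive different reports. The $K$ grades thus have disjoint nonempty sets of reports, so $r=\sigma y$ for a permutation $\sigma$. Every pair $a<b$ is the missing pair in line $0$ of some tuple with $\gamma(y_\iota)\ne0$. By (7), $\sigma(a)<\sigma(b)$. Hence $\sigma$ is the identity, which proves the claim.

Finally, take a strategy that misreports with positive probability after some finite sequence of grades. With positive probability the chosen shelves have $d\ne0$, and then every finite sequence of grades is possible. So with positive probability the misreport occurs and the mechanism continues until each grade has appeared twice. The loss is positive on this event and nonnegative elsewhere. □

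## 5. LIMITS OF TRUTHFUL RECOMMENDATION

We now allow any number $n$ of shelves and a general mechanism. It may choose shelves adaptively and stop at a random time, provided that it stops almost surely for every $p$. It then awards a prize and a payment with finite expectation. The shelves may be the hidden types themselves, so the results also apply to a principal who observes every attribute of every object.

Suppose the reports follow the stochastic matrix $q$. Let $\nu(q)\in\mathbb R^n$ be the distribution of the prize's shelf, and let $\tau(q)$ be the expected payment. Each finite transcript has probability equal to a nonnegative constant times a monomial in $q$, with one factor per report. Hence each coordinate of $\nu$ is lower semicontinuous. The coordinates sum to one, so $\nu$ is continuous. If at most $Q$ evaluations are used, $\nu$ is a polynomial of degree at most $Q$.

We will only use truthfulness against stationary strategies:

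$$\nu(pT)^\top pw+\tau(pT)\le\nu(p)^\top pw+\tau(p)\qquad\text{for all }p,\ T\text{ and increasing }w.\tag{9}$$

Scaling $w$ toward infinity and toward zero separates this into

$$\nu(pT)^\top pw\le\nu(p)^\top pw,\qquad\tau(pT)\le\tau(p).\tag{10}$$

The first inequality extends to nondecreasing $w$ by continuity. The second, applied to a permutation matrix $\Pi$ and its inverse, gives $\tau(p\Pi)=\tau(p)$. This is the familiar fact that money cannot penalize relabeling.

For any $w\in\mathbb R^K$, define the agent's *stake* by

$$W_p(w)=\max_{T,T'}\big(\nu(pT)-\nu(pT')\big)^\top pw.$$

It measures how much stationary strategies can change the value of her prize. It also bounds her total loss from any relabeling, payments included. As a function of $w$, the stake is a seminorm that vanishes on constants and is at most $\operatorname{osc}(w)$. It is continuous in $p$. Directly from the definition,

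$$W_{pT}(w)\le W_p(Tw).\tag{11}$$

The next lemma says that a single direction controls the whole stake.

LEMMA 5.1. *Suppose that (9) holds, and that any two entries of $k\in\mathbb R^K$ differ by at least $1$. Then $W_p(w)\le\operatorname{osc}(w)\,W_p(k)$ for all $p$ and all $w\in\mathbb R^K$.*

PROOF. Fix a permutation matrix $\Pi$, and let $\mathcal C$ be the cone of vectors $u$ for which $\Pi^{-1}u$ is nondecreasing. Applying (10) to the taste matrix $p\Pi$ and the utility $\Pi^{-1}u$ gives

$$\max_T\nu(pT)^\top pu=\nu(p\Pi)^\top pu\qquad(u\in\mathcal C).\tag{12}$$

Now $W_p(u)$ is the sum of these maxima for $u$ and for $-u$, and $-\mathcal C$ is another cone of the same kind. So $W_p$ is linear on $\mathcal C$.

List the grades as $s_1,\dots,s_K$ in increasing order of $k$. For $i<K$, let $\chi_i$ be the indicator of $\{s_{i+1},\dots,s_K\}$. Every vector $w$ can be written as

$$w=w(s_1)\mathbf 1+\sum_i\big(w(s_{i+1})-w(s_i)\big)\chi_i.$$

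The triangle inequality gives $W_p(w)\le\operatorname{osc}(w)\sum_iW_p(\chi_i)$. The vectors $k$ and $\chi_i$ lie in one cone, so linearity gives $W_p(k)\ge\sum_iW_p(\chi_i)$. □

THEOREM 5.2. *Consider any mechanism satisfying (9).*

*(a) If $p$ has rank less than $K$, then $W_p\equiv0$.*

*(b) If the mechanism never uses more than $2K-4$ evaluations, then $W_p\equiv0$ for every $p$.*

*In both cases, every relabeling gives exactly the same expected utility as honesty.*

*(c) For each $\eta>0$ there are $c,C>0$, depending only on $\eta$, $n$ and $K$, with the following property. Let $\lambda^\top$ be the average row of $p$. If all entries of $\lambda$ are at least $\eta$ and $\|p-\mathbf 1\lambda^\top\|\le c$, then*

$$W_p(w)\le C\operatorname{osc}(w)\sqrt{\det(p^\top p)}.$$

PROOF. (a) Choose $k\ne0$ with $pk=0$. Since $p\mathbf 1=\mathbf 1$, the vector $k$ is not constant. For $s\ne t$, the polynomial

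$$T\mapsto(\operatorname{adj}(T)k)_s-(\operatorname{adj}(T)k)_t$$

is therefore nonzero at some permutation matrix. So for a dense set of stochastic matrices $T$, the matrix $T$ is invertible and $k'=T^{-1}k$ has distinct entries. For such $T$ we have $pTk'=0$, and hence $W_{pT}(k')=0$. Lemma 5.1, applied to a multiple of $k'$, gives $W_{pT}\equiv0$. Now let $T\to I$.

(b) Let $q_0$ be the report matrix of an agent who always reports $1$. Fix $p$ and a nondecreasing $w$, and put

$$F(T)=\big(\nu(pT)-\nu(q_0)\big)^\top pTw.$$

This extends to a polynomial of degree at most $2K-3$ on the affine space of $K\times K$ matrices with unit row sums. For stochastic $T$ it is nonnegative, by (10) applied to $pT$. For singular stochastic $T$ it is zero, by (a).

Suppose that $F$ is not identically zero. Take an orthonormal basis $u_1,\dots,u_{K-1}$ of $\mathbf 1^\perp$ and distinct numbers $x_i$ with $|x_i|<1/(4K)$. Consider the line

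$$T(x)=\frac1K\mathbf 1\mathbf 1^\top+\sum_i(x-x_i)u_iu_i^\top.$$

For $|x|\le1/(4K)$, its entries are positive, and its determinant $\prod_i(x-x_i)$ changes sign $K-1$ times. Both properties survive a small translation within the affine space. Choose such a translation so that $F$ is not identically zero on the line. At each of $K-1$ distinct singular points, $F$ then has a local minimum equal to zero, and hence a double root. This requires degree at least $2K-2$, a contradiction.

Thus $F(I)=0$ for every $p$ and every nondecreasing $w$. Apply this to $p\Pi$ and $\Pi^{-1}u$ in (12). It gives $\max_T\nu(pT)^\top pu=\nu(q_0)^\top pu$ for every $u$. Adding the identities for $u$ and $-u$ yields $W_p(u)=0$.

In both (a) and (b), the statement about relabelings follows from $\tau(p\Pi)=\tau(p)$.

(c) By (a), we may assume that $p$ has rank $K$. Let $V\subset\mathbb R^K$ and $V'\subset\mathbb R^n$ be the subspaces of vectors with sum zero. Extend linear maps on $V$ to $\mathbb R^K$ by sending $\mathbf 1$ to $0$. Put $\rho=\eta/2$.

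If $B:V\to V'$ and $A:V\to V$ have norm at most $\rho$, then

$$p_B=\mathbf 1\lambda^\top+B\qquad\text{and}\qquad T_A=\mathbf 1\lambda^\top+(I-\mathbf 1\lambda^\top)A$$

are stochastic, and $p_BT_A=p_{BA}$. Define $k\in V$ by $k(s)=s-(K+1)/2$, and put $\Gamma(B)=W_{p_B}(k)$. The vectors $T_Ak$ and $Ak$ differ by a constant. By (11) and Lemma 5.1,

$$\Gamma(BA)\le\operatorname{osc}(Ak)\,\Gamma(B)\le2\|Ak\|\,\Gamma(B).\tag{13}$$

Set $c=\rho^{K+1}$ and $B=p-\mathbf 1\lambda^\top$. Let $\theta_1,\dots,\theta_{K-1}\le c$ be the singular values of $B:V\to V'$. Let $\Lambda_i:V\to V$ multiply $k$ by $\theta_i/c$ and fix its orthogonal complement. The diagonal factor in the singular value decomposition of $B/c$ is a product of orthogonal conjugates of the $\Lambda_i$. Therefore

$$B=(\rho O_0)(\rho\Lambda_1)(\rho O_1\Lambda_2)\cdots(\rho O_{K-2}\Lambda_{K-1})(\rho O_{K-1}),$$

where $O_0:V\to V'$ is an isometric embedding and the other $O_i$ are orthogonal maps of $V$. Every factor and every partial product has norm at most $\rho$. Start from $\Gamma(\rho O_0)\le K-1$ and apply (13) to the remaining $K$ factors. This gives

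$$W_p(k)\le(K-1)\big(2\rho\|k\|\big)^K\prod_{i=1}^{K-1}\frac{\theta_i}c.$$

Finally, $p\mathbf 1=\mathbf 1$, and $pu=(\lambda^\top u)\mathbf 1+Bu$ with $Bu\perp\mathbf 1$ for $u\in V$. Hence $\det(p^\top p)=(n/K)\prod_i\theta_i^2$. One more application of Lemma 5.1 completes the proof. □

Mechanism 1 with $R=1$ matches (a) and (b). As $R\to\infty$, it also matches the order of (c). Indeed, a constant report has gain zero by (6), so the stake is at least the honest gain. That gain tends to

$$\mathbb E|d|\cdot\Delta\ \ge\ \frac{\operatorname{osc}(w)\sqrt{\det(p^\top p)}}{K\binom nK},$$

by the Cauchy–Binet formula and the bound $\Delta\ge\operatorname{osc}(w)/K$.

### 5.1. Two grades against three

Define the *regret* of a mechanism as $\max_z(pw)_z$ minus the expected utility of an honest agent's prize. If incentives could be ignored, enough evaluations would make the regret uniformly small.

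COROLLARY 5.3. *Let $n=K\ge3$ and fix an increasing $w$. There is $\kappa>0$ such that every mechanism satisfying (9), whatever its workload, has regret at least $\kappa$ at some nonsingular $p$. This $p$ can be chosen so that one shelf stochastically dominates all the others.*

PROOF. Some shelf $z$ has $\nu_z(q_0)\le1/K$. Take

$$p=\frac{1-\delta}K\mathbf 1\mathbf 1^\top+\delta\Pi,$$

where the permutation matrix $\Pi$ sends shelf $z$ to grade $K$. Shelf $z$ dominates the others. An agent who always reports $1$ falls short of its value by at least $\frac23\delta\big(w(K)-w(K-1)\big)$. For $\delta\le c$, Theorem 5.2(c) shows that honesty improves her prize by at most $C\operatorname{osc}(w)\delta^{K-1}$. Since $K\ge3$, a small enough $\delta$, depending only on $K$ and $w$, leaves a positive gap. □

For $K=2$ the situation is different.

**Mechanism 3 (Binary evaluations):** Fix $m\ge1$ and $0<\epsilon<1$. Secretly choose one of two branches.

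- With probability $1-\epsilon$, show $m$ objects from each shelf in uniformly random order. Draw the prize from the shelf with the most reports of $2$, breaking ties uniformly.
- With probability $\epsilon$, show $nm$ objects from independent uniform shelves and pick one at random. If it was reported as $2$, draw the prize from its shelf. Otherwise draw the prize from a uniformly random shelf.

THEOREM 5.4. *Let $K=2$. Under Assumptions 1 and 2, Mechanism 3 is truthful, and it is strict against all strategies at every $p$ of rank $2$. For every $p$, its regret is at most $\big(\epsilon+\sqrt{\ln n/(2m)}\big)\operatorname{osc}(w)$.*

PROOF. Normalize $w=(0,1)$ and put $f_z=p(2|z)$.

In the first branch, the value of any fixed strategy is unchanged when the entries of $f$ are permuted. Following [Bahadur and Goodman 1952], we may therefore replace $f$ by a uniformly random permutation $\tilde f$ of it. Condition on the shelves and true grades of all evaluated objects, and let $c_z$ count the grades $2$ on shelf $z$. The likelihood is $\prod_z\tilde f_z^{c_z}(1-\tilde f_z)^{m-c_z}$.

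Suppose $c_z\ge c_{z'}$. Pair each permutation with the one that exchanges $\tilde f_z$ and $\tilde f_{z'}$. In each pair, the one that gives $z$ the larger value is at least as likely, because $x(1-x')\ge x'(1-x)$ when $x\ge x'$. So the conditional mean of $\tilde f_z$ is at least that of $\tilde f_{z'}$. Honesty thus selects a shelf with the largest conditional mean. Any other strategy selects a shelf using the same data and independent randomness, so it cannot do better.

In the second branch, let $\bar f$ and $\operatorname{Var}f$ be the mean and variance of $f$ over a uniform shelf. If $f$ is constant, reports have no effect. Otherwise $p$ has rank $2$, and every vector of grades has positive probability. Changing one report from $1$ to $2$ changes the conditional expected utility by

$$\frac{\operatorname{Var}f}{nm\,\bar f}>0\ \text{ if the grade is }2,\qquad-\frac{\operatorname{Var}f}{nm(1-\bar f)}<0\ \text{ if the grade is }1,$$

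whatever the other reports are. Both branches are therefore truthful, and the second gives strictness.

For the regret, let $\hat f_z=c_z/m$, let $z^*$ be a best shelf, and let $\hat z$ be the shelf chosen in the first branch. Then

$$f_{z^*}-f_{\hat z}\le(f_{z^*}-\hat f_{z^*})+\max_z(\hat f_z-f_z).$$

The first term has mean zero. By Hoeffding's lemma, each $\hat f_z-f_z$ is sub-Gaussian with variance parameter $1/(4m)$, so the maximum has mean at most $\sqrt{\ln n/(2m)}$. The second branch adds at most $\epsilon$. □

## 6. DISCUSSION

The impossibility of strictly eliciting ratings from agents with arbitrary tastes is a limitation of money. If the reward is an object that the agent will judge on the same scale, and her taste matrix has full rank, honesty can be her unique best strategy. This needs no gold standard, no common prior and no agreement between tastes.

The results have limits. Assumption 1 fits reviews of things that people consume, but not image labeling or peer grading. The agent must learn nothing about an object beyond her grade, and we have not modeled the cost of evaluating. When shelves come only from peers, equilibria in singular strategies remain, although in the setting of Corollary 4.2 those strategies are weakly dominated. On long scales with weakly informative shelves the incentive is small, and Theorem 5.2(c) shows that this is unavoidable under exact truthfulness.

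Two questions remain open. The first is the largest possible stake when shelves are highly informative, a case that Theorem 5.2(c) does not cover. The second is how much stronger incentives can be if they need only hold for utilities in a known range.

## REFERENCES

Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. 2026. Sample complexity of peer prediction. *arXiv:2608.16838*.

Bahadur, R. R. and Goodman, L. A. 1952. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics 23*, 553–562.

Cen, S. H., Ilyas, A., and Madry, A. 2024. User strategization and trustworthy algorithms. In *ACM Conference on Economics and Computation*.

Cvitanić, J., Prelec, D., Riley, B., and Tereick, B. 2019. Honesty via choice-matching. *American Economic Review: Insights 1*, 179–192.

Dasgupta, A. and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *International World Wide Web Conference*. 319–330.

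Ding, M. 2007. An incentive-aligned mechanism for conjoint analysis. *Journal of Marketing Research 44*, 214–223.

Frongillo, R. 2026. Joint-task truthfulness of the DMI mechanism. *arXiv:2606.19618*.

Haupt, A., Hadfield-Menell, D., and Podimata, C. 2023. Recommending to strategic users. *arXiv:2302.06559*.

Kamble, V., Shah, N., Marn, D., Parekh, A., and Ramchandran, K. 2015. Simple truth serums for massively crowdsourced evaluation tasks. Revised versions at *arXiv:1507.07045*.

Kessler, J. B., Low, C., and Sullivan, C. D. 2019. Incentivized resume rating: Eliciting employer preferences without deception. *American Economic Review 109*, 3713–3744.

Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *ACM-SIAM Symposium on Discrete Algorithms*.

Kong, Y. 2026. Limits of finite-sample dependence measures under data processing inequality. *arXiv:2606.14225*.

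Miller, N., Resnick, P., and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science 51*, 1359–1373.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306*, 462–466.

Radanovic, G. and Faltings, B. 2015. Incentives for subjective evaluations with private beliefs. In *AAAI Conference on Artificial Intelligence*.

Shnayder, V., Agarwal, A., Frongillo, R., and Parkes, D. C. 2016. Informed truthfulness in multi-task peer prediction. In *ACM Conference on Economics and Computation*.

Zheng, S., Yu, F.-Y., and Chen, Y. 2021. The limits of multi-task peer prediction. In *ACM Conference on Economics and Computation*.
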